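# A robust Aitken theorem, up to logarithms, for linear regression with diagonally dominant error precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $n$ Gaussian errors of known covariance when an adversary replaces $k$ responses. The inverse covariance is assumed to have a half matrix with at most two nonzero entries per row, and the design to keep full rank when any $2k$ rows are deleted. We bound the minimax error above and below by one criterion over linear unbiased estimators: standard deviation plus $k$ times an explicit multiscale norm of the weights, after the worst deletion of rows. For a fixed number of regressors, the bounds differ by a factor of order $\log^{5/2}n$, uniformly over all such covariances and designs, and by the deletion of $2k$ rows instead of $k$. Under a leverage condition, an explicit Winsorized mean is minimax within the same factor for any number of regressors. For AR(1) errors with $0\le\rho\le1-1/n$ and at most $n/20$ outliers and regressors, we also treat unknown error parameters.

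## 1. Introduction

When regression errors have covariance matrix $\Omega$, Aitken's theorem identifies the generalized least-squares estimator (GLSE) as the best linear unbiased estimator. One wrong response can ruin it. Following Koenker and Portnoy (1990), Lai, Thompson and Chen (2004) sought robust estimators with covariance of the form $\gamma(X'\Omega^{-1}X)^{-1}$. For AR(1) errors they obtained such estimators by trimming rows after the Cochrane–Orcutt (C–O) transformation. Their theory is asymptotic and concerns heavy-tailed innovations. It leaves open how much of the precision of the GLSE any estimator can keep when the responses themselves are wrong. We address this question in the model

$$y=X\beta+\varepsilon+v,\qquad \varepsilon\sim\mathcal N(0,\Omega). \tag{1.1}$$

Here $X$ is a fixed $n\times p$ matrix, $n\ge2$, and $v$ is any random vector with at most $k$ nonzero entries. Their positions and values may depend on $\varepsilon$. For $c\ne0$, the *minimax error* $R(k)$ is the infimum of the $t$ for which some estimator is within $t$ of $c'\beta$ with probability at least $7/8$, for all $\beta$ and all such $v$.

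Lai et al. attribute their success to the sparsity of the rows of the C–O half matrix. We keep only this feature of the AR(1) model and assume:

* **(a1)** $Q=\Omega^{-1}=Z'Z$, where $Z$ has any number of rows, each with at most two nonzero entries.
* **(a2)** Any $n-2k$ rows of $X$ have rank $p$.

Condition (a2) is necessary for identifying $\beta$. Condition (a1) holds if and only if rescaling the observations makes $Q$ diagonally dominant (Boman et al., 2005). It covers every AR(1) process, every Gaussian Markov field on a tree, and every $Q$ with nonpositive off-diagonal entries. The last class includes one-way random effects and positive conditional autoregressions on arbitrary graphs. We assume no stationarity, mixing or bound on the condition number.

We construct a norm $\|\cdot\|_*$ from $\Omega$ alone and put

$$r(s,m)=\max_{|S|\le s}\ \min_{a:\ X'a=c,\ a_S=0}\ \big\{(a'\Omega a)^{1/2}+m\|a\|_*\big\}. \tag{1.2}$$

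Thus $r(0,0)$ is the standard deviation of the GLSE. Our main result is that, under (a1) and (a2),

$$C^{-1}r(k,k)\ \le\ R(k)\ \le\ C\sqrt p\;r\big(2k,\ p^{3/2}k\log^{5/2}n\big), \tag{1.3}$$

with a universal constant $C$. In this sense the search over all robust estimators reduces to a search over linear unbiased ones.

For independent errors, the trade-off between variance and gross-error sensitivity goes back to Huber (1964) and Hampel (1974). Rates for corrupted responses with random designs are given by Dalalyan and Thompson (2019) and Diakonikolas et al. (2026). For time series, Künsch (1984) and Martin and Yohai (1986) developed influence functions, and Lee and Martin (1986) compared location estimates with and without prewhitening. Robust procedures for regression with dependent errors include those of Bianco et al. (2001) and Jurečková et al. (2026). Yang and Sandberg (2026) study how outliers propagate through a residual filter. Chen et al. (2022) give finite-sample guarantees for Kalman filtering with corruptions at random times. We know of no published counterpart of (1.3) for correlated errors and an arbitrary design, even in the AR(1) model.

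Several of our tools are borrowed. The duality between linear estimators and two-point lower bounds follows Donoho (1994). Linear estimators were applied to Winsorized responses by Chen, Welsh and Chan (2001), and multiscale data cleaning was proposed by Bruce et al. (1994). We also use the double cover of Gremban (1996), the Ising structure of the signs of a Gaussian field (see Lupu and Werner, 2016), and an $L^1$ contraction argument of the type in Brezis and Strauss (1973). The main new ingredient is the balancing equation (2.1). It makes the Ising lower bound and the contraction upper bound meet on every weighted graph.

Section 2 defines the estimators and Section 3 states their properties. The proofs are in the Appendix.

## 2. Generalized and pseudo-generalized robust estimators

Write $|h|_0$ for the number of nonzero entries of $h$, $|h|_M=(h'Mh)^{1/2}$, and $\mathrm{sd}(a)=|a|_\Omega$. Coordinate vectors are denoted by $e_u$, and $C$ is a universal constant whose value may change. In each of two cases we define a sensitivity norm $\|\cdot\|_*$, a family $\mathcal F$ of residual checks, and a Winsorizing map $W_t$ for $t>0$.

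**Case G** is the general case (a1). Rescaling the observations does not change $R(k)$, so we assume $Q_{ii}\ge\sum_{l\ne i}|Q_{il}|$. Form a weighted graph on the $N=2n$ vertices $\pm1,\dots,\pm n$ as follows.

* If $Q_{il}<0$, join $i$ to $l$ and $-i$ to $-l$, with weight $|Q_{il}|$.
* If $Q_{il}>0$ and $i\ne l$, join $i$ to $-l$ and $-i$ to $l$, with weight $Q_{il}$.
* Join $i$ to $-i$ with weight $\frac12(Q_{ii}-\sum_{l\ne i}|Q_{il}|)$, if this is positive.

Let $\mathcal L$ be the Laplacian of this graph and let $Jh=(h,-h)/\sqrt2$. Then $J'J=I$ and $\mathcal LJ=JQ$. For $j\in\mathbb Z$, let $D_j$ be the diagonal matrix solving

$$(D_j)_{uu}=2^j\,(G_j)_{uu}^{-1/2},\qquad G_j=(\mathcal L+D_j)^{-1}, \tag{2.1}$$

obtained by iterating this equation from $4^jI$. The matrix $G_jD_j$ is a smoother, and

$$T_j=2^{-j}D_jG_j\mathcal L=2^{-j}(D_j-D_jG_jD_j)$$

gives its standardized residuals. Put

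$$V_j=2^jJ'G_{j-1}(I-D_{j-1}D_j^{-1}),\qquad s_j(f)=2^{-j}|G_jD_jf|_{\mathcal L},$$

and $\omega_{ju}=s_j(e_u)+N^{-3}s_j(e_u)^{1/2}$.

**Definition 2.1.** In Case G,

$$\|a\|_*=\sup_j\,2^j\|G_jJa\|_\infty,\qquad \mathcal F=\{J'T_je_u/\omega_{ju}\}_{j,u},\qquad W_t(h)=h-\sum_jV_jT_jz_j,$$

where $z_j$ minimizes the convex function

$$\tfrac12|Jh-z|_{T_j}^2+t\sum_u\omega_{ju}|z_u|. \tag{2.2}$$

The Appendix shows that these objects are well defined and that the sum in $W_t$ has finitely many nonzero terms.

**Case AR** is the model $\Omega_{il}=\rho^{|i-l|}/(1-\rho^2)$ with $0\le\rho\le1-1/n$. It is covered by Case G, but admits a simpler construction with a smaller logarithmic loss. Negative $\rho$ reduces to positive $\rho$ by changing the sign of every second observation.

Put $L=1/(1-\rho)$. Bisect $\{1,\dots,n\}$ repeatedly, splitting each interval $I$ into halves $I_1,I_2$ whose sizes differ by at most one. Call the maximal resulting intervals of length at most $L$ *blocks*. With bars denoting averages, the Haar expansion is

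$$h=\sum_{\text{blocks }I}\bar h_I1_I+\sum_{2\le|I|\le L}(\bar h_{I_1}-\bar h_{I_2})\,\frac{|I_2|1_{I_1}-|I_1|1_{I_2}}{|I|}. \tag{2.3}$$

**Definition 2.2.** In Case AR,

$$\|a\|_*=\max\Big\{|I|^{-1/2}\Big|\sum_{i\in I}a_i\Big|:\ I\text{ is any interval with }|I|\le L\Big\}.$$

The family $\mathcal F$ consists of the vectors $e_i/\sqrt L$ and $(e_i-e_l)/\sqrt{2|i-l|}$, $i\ne l$. To obtain $W_t(h)$, make two replacements in (2.3):

* Replace $\bar h_I$ by the average of the $h_i$, $i\in I$, each clipped at $\pm t\sqrt L$.
* Replace $\bar h_{I_1}-\bar h_{I_2}$ by the average of the $h_i-h_l$, $(i,l)\in I_1\times I_2$, each clipped at $\pm t\sqrt{2|I|}$.

In both cases, let $\|\cdot\|_B$ be the norm dual to $\|\cdot\|_*$, and let $\|h\|_K=\sup_{f\in\mathcal F}|f'h|$. Fix a sufficiently large universal constant $C_0$ and a level $0<\delta\le1/2$. Put

$$\lambda=C_0\sqrt{\log(n/\delta)},\qquad \mu=C_0\sqrt{p+\log(1/\delta)},$$

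$$(\Gamma,\Lambda)=\begin{cases}(C_0\log^2n,\ \log^{5/2}n)&\text{in Case G},\\ (C_0\log n,\ \log^{3/2}n)&\text{in Case AR}.\end{cases}$$

Arbitrary designs require some further residual checks. By (a2), the set

$$\mathcal B=\{b:\ Xb=h+w\text{ for some }\|h\|_K\le1,\ |w|_0\le2k\}$$

is a compact neighbourhood of zero. Choose $b_1,\dots,b_p\in\mathcal B$ with largest absolute determinant, and corresponding decompositions $Xb_i=h_i+w_i$. Let $m_0=4(p+1)^2\Gamma\lambda k$, and let $\|\cdot\|_U$ be the norm dual to $\mu\,\mathrm{sd}(a)+m_0\|a\|_*$. Take norming functionals for a $1/2$-net of the $\|\cdot\|_U$-unit sphere of $H=\mathrm{span}(h_1,\dots,h_p)$. This gives at most $5^p$ vectors $a_l$ with

$$\mu\,\mathrm{sd}(a_l)+m_0\|a_l\|_*=1,\qquad \|h\|_U\le2\max_l|a_l'h|\quad(h\in H). \tag{2.4}$$

None of these choices depends on $y$.

**Definition 2.3.** Let $\|h\|_\circ=\max\{\|h\|_K/\lambda,\ \max_l|a_l'h|\}$. The *generalized trimmed estimator* (GTE) minimizes

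$$\tau(b)=\min_{|w|_0\le k}\|y-Xb-w\|_\circ .$$

The GTE requires a combinatorial search. The next estimator avoids one.

**Definition 2.4.** Let $A$ be a $p\times n$ pilot matrix with $AX=I$. Put

$$\beta_0=Ay,\qquad t_i=2\lambda+2^{-i}\|y-X\beta_0\|_K,\qquad \beta_{i+1}=\beta_i+AW_{t_i}(y-X\beta_i).$$

At the first $i$ with $t_i\le3\lambda$, set $\tilde y=X\beta_i+W_{t_i}(y-X\beta_i)$. For $X'a=c$, the *generalized Winsorized mean* (GWM) with weights $a$ is $a'\tilde y$.

Finally, suppose that the errors are AR(1) with unknown $\rho$ and unknown innovation standard deviation $\sigma$. Let $n_1=\lfloor n/2\rfloor$. Let $\hat s$ be the infimum over $b$ of the $\lceil n_1/2\rceil$th smallest of

$$|y_{2i}-y_{2i-1}-(x_{2i}-x_{2i-1})'b|,\qquad i\le n_1,$$

where $x_i'$ is the $i$th row of $X$.

**Definition 2.5.** For $0\le i\le\lceil\log_2n\rceil$, let $\tau_i$ be the criterion $\tau$ of Case AR with $L_i=\min(2^i,n)$ and $\delta=1/\{20(2+\log_2n)\}$. Take the least $i$ for which some $b$ satisfies $\tau_l(b)\le C_0\hat s$ for all $l\ge i$. The *pseudo-generalized trimmed estimator* (PGTE) is such a $b$, or zero if there is no such $i$.

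## 3. Finite-sample theory of the GTE, GWM and PGTE

Throughout this section we assume (a2) and either Case G or Case AR. Call an error vector *$\Omega$-subgaussian* if $\mathbb E e^{a'\varepsilon}\le e^{a'\Omega a/2}$ for all $a$. Let $\Delta(g)$ be the infimum of $\mathbb E|Y-Y^*|_0$ over couplings of $Y\sim\mathcal N(0,\Omega)$ and $Y^*\sim\mathcal N(g,\Omega)$.

The first lemma shows that one norm controls both the shifts that outliers can imitate and the damage they can do after Winsorizing.

**Lemma 3.1.**

(i) *$\Delta(g)\le C\|g\|_B$ for all $g$.*

(ii) *Every $f\in\mathcal F$ has $\mathrm{sd}(f)\le1$. If $\varepsilon$ is $\Omega$-subgaussian, then $P(\|\varepsilon\|_K>\lambda)\le\delta/2$.*

(iii) *If $\|h\|_K\le t$, then $W_t(h)=h$. For all $h,h^*$,*

$$\|W_t(h)-W_t(h^*)\|_B\le\Gamma t\,|h-h^*|_0 .$$

Applying (iii) to $w$ and $0$ gives

$$\|w\|_B\le\Gamma\,|w|_0\,\|w\|_K. \tag{3.1}$$

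**Theorem 3.2.** *In model (1.1), under (a1) and (a2), for every integer $0\le j\le2k$,*

$$C^{-1}r(2k-j,\,j)\ \le\ R(k)\ \le\ C\sqrt p\;r(2k,\ p^{3/2}\Lambda k).$$

*Moreover, for any $\Omega$-subgaussian errors, the GTE satisfies, with probability at least $1-\delta$ and simultaneously for all $c$,*

$$|c'(\hat\beta-\beta)|\le7\mu\;r(2k,\ m_0/\mu). \tag{3.2}$$

Taking $j=k$ gives (1.3). Note that $r(s,tm)\le t\,r(s,m)$ for $t\ge1$. Hence, for fixed $p$ and $0<\eta\le1$, the upper bound is at most a multiple of $\Lambda/\eta$ times the minimax error with $\lceil(1+\eta)k\rceil$ outliers. The theorem also shows when the goal of Lai et al. cannot be met: no estimator has the rate of the GLSE if $r(k,k)/r(0,0)\to\infty$.

For designs of moderate leverage, every linear unbiased estimator has an explicit robust version. Define the leverage of the pilot by

$$\theta=\sup_{f\in\mathcal F}\|A'X'f\|_* .$$

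For least squares with $\rho=0$, this has the order of the largest diagonal entry of the hat matrix.

**Theorem 3.3.** *Suppose $2\Gamma k\theta\le1$. On the event $\|(I-XA)\varepsilon\|_K\le\lambda$,*

$$|a'\tilde y-a'(X\beta+\varepsilon)|\le3\Gamma\lambda k\,\|a\|_*\qquad\text{for all }a.$$

*If the pilot is the GLSE and $\varepsilon$ is $\Omega$-subgaussian, this event has probability at least $1-\delta/2$.*

Let $a_c=QX(X'QX)^{-1}c$ be the weights of the GLSE, and put $\theta^*=\max_c\|a_c\|_*/\mathrm{sd}(a_c)$.

**Corollary 3.4.** *In model (1.1), take the GLSE as pilot. The number $p$ is unrestricted.*

(i) *If $2\Gamma k\theta\le1$, take $\delta=1/8$ and weights attaining $r(0,k)$. Then the GWM has error at most $C\Lambda R(k)$ with probability at least $7/8$.*

(ii) *If $n\to\infty$ and $k\Lambda\theta^*\to0$, take $\delta=1/n$. Then, under any contamination,*

$$\frac{a_c'\tilde y-c'\beta}{\{c'(X'\Omega^{-1}X)^{-1}c\}^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

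Part (ii) gives the desired covariance with $\gamma=1$. The next example shows how the error grows when there are too many outliers for this.

**Corollary 3.5.** *In Case AR, let $n=2M\ell$ with $\ell\le L$. Let the design consist of an intercept and a regressor alternating between $1$ and $-1$ in runs of length $\ell$. For $1\le k\le n/8$, the minimax error for the slope lies between $\psi/C$ and $C\Lambda\psi$, where*

$$\psi=M^{-1/2}+k^{1/2}M^{-3/4}+k(Mn)^{-1/2}.$$

Take $\rho=1-1/n$ and $\ell\ge8$. The C–O transform of this regressor has $2M-1$ entries of order one, and its other entries have sum of squares $O(1/n)$. So $k=2M$ outliers can spoil every informative transformed row, and trimming those rows discards essentially all information on the slope. Yet $\psi$ is then of order $M^{-1/4}+\ell^{-1/2}$.

**Theorem 3.6.** *Let the errors be stationary Gaussian AR(1), with unknown $\sigma>0$ and unknown $0\le\rho\le1-1/n$. Assume (a2) and $k,p\le n/20$. With probability at least $7/8$, the PGTE satisfies, for all $c$,*

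$$|c'(\hat\beta-\beta)|\le C\sigma\sqrt{p+\log\log n}\;\,r(2k,\ p^{3/2}k\log^{3/2}n),$$

*where $r$ is computed in Case AR at the true $\rho$.*

We do not claim that the logarithmic factors or the powers of $p$ are sharp. The probability bounds require subgaussian clean errors, so they do not cover heavy-tailed innovations.

## Appendix

We first record two facts about $\Delta$. It is even and subadditive, by translating and gluing couplings. Also,

$$\Delta(h)\le|h|_0\,|h|_Q. \tag{4.1}$$

Indeed, the two normal laws have the same marginal off the support of $h$, and their total variation distance is at most $|h|_Q$. Make them agree off the support and couple the conditional laws maximally. In particular, $\Delta$ is continuous.

It follows that Lemma 3.1(i) only requires $\Delta(tg)\le Ct$, for all $t>0$, on a set of vectors $g$ whose closed symmetric convex hull is the unit ball of $\|\cdot\|_B$.

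**Proof of Lemma 3.1 in Case G.**

*Step 1: the balancing equation.* The map $D\mapsto\mathrm{diag}\{2^j[(\mathcal L+D)^{-1}]_{uu}^{-1/2}\}$ is continuous, and increasing in $D$ and $j$. Since $(\mathcal L+D)^{-1}\preceq D^{-1}$, its iterates from $4^jI$ increase. Since $[(\mathcal L+D)^{-1}]_{uu}\ge1/(\mathcal L_{uu}+D_{uu})$, their entries stay below $4^j+2^j\mathcal L_{uu}^{1/2}$. Thus $D_j$ exists, $D_j\succeq4^jI$, and $D_{j-1}\preceq D_j$.

The matrix $G=G_j$ is entrywise nonnegative, being the inverse of a positive definite matrix with nonpositive off-diagonal entries. Also $G_jD_j\mathbf 1=\mathbf 1$. By (2.1), and then by $G_{uv}\le(G_{uu}G_{vv})^{1/2}$,

$$2^j\sum_vG_{uv}G_{vv}^{-1/2}=1,\qquad G_{uu}^{-1/2}\le N2^j. \tag{4.2}$$

It also follows that $T_j$ is symmetric, with zero row sums and nonpositive off-diagonal entries. So $T_j$ is itself a Laplacian.

The norm $\|a\|_*$ is finite, because $G_j\preceq4^{-j}I$ and $G_jJa=(I-G_jD_j)J\Omega a$ is bounded in $j$. If $s_j(e_u)=0$, then $\mathcal LG_je_u=0$, so $G_je_u$ is a multiple of $e_u$ and $u$ is isolated. This is impossible since $Q_{ii}>0$. Hence $\omega_{ju}>0$ and (2.2) has a minimizer.

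Finally,

$$|J'x|_Q\le|x|_{\mathcal L},\qquad J'G_jJ\preceq\Omega. \tag{4.3}$$

The first inequality holds because the orthogonal projection $JJ'$ commutes with $\mathcal L$. For the second, $Ja=\mathcal LJ\Omega a$ gives

$$a'J'G_jJa=\max_x\{2x'Ja-x'(\mathcal L+D_j)x\}\le|J\Omega a|_{\mathcal L}^2=a'\Omega a.$$

*Step 2: part (i).* It suffices to treat $g=2^jJ'G_je_u$. Let $\nu=t2^{j-1}G_je_u$ and $Y^\pm\sim\mathcal N(\pm\nu,G_j)$. The vectors of absolute values of $Y^+$ and $Y^-$ have the same law, so we take them equal, say to $\xi$. Write $\kappa_{vw}$ for the edge weights. Given $\xi$, the signs $\zeta$ of $Y^\pm$ have probabilities proportional to

$$\exp\Big\{\sum_{\text{edges }vw}\kappa_{vw}\xi_v\xi_w\zeta_v\zeta_w\ \pm\ t2^{j-1}\xi_u\zeta_u\Big\}.$$

Two Ising measures with the same nonnegative interactions and ordered external fields admit a coordinatewise ordered coupling (Holley, 1974). Under that coupling,

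$$P(Y_v^+\ne Y_v^-)=P(Y_v^+>0)-P(Y_v^->0)\le\nu_vG_{vv}^{-1/2}.$$

By (4.2), these probabilities sum to at most $t/2$. Applying $J'$ does not increase the number of disagreements. By (4.3), we may then add a common independent normal vector to make both covariances equal to $\Omega$. Thus $\Delta(tg)\le t/2$.

*Step 3: summing over scales.* We show that, for every vertex $u$,

$$\sum_js_j(e_u)\le C\log^2N,\qquad \sum_js_j(e_u)^{1/2}\le CN^{5/2}. \tag{4.4}$$

The seminorm $s_j$ satisfies

$$s_j(e_v)\le1,\qquad s_j(f)\le2^{-j}|f|_{\mathcal L},\qquad s_j(e_v-e_w)\le2N2^j\kappa_{vw}^{-1/2}\ \text{ for an edge }vw. \tag{4.5}$$

For the first bound, use $|Gx|_{\mathcal L}\le|x|_G$ and $2^{-j}D_je_v=e_v/|e_v|_G$. For the second, note that $G_jD_jf$ minimizes $|x|_{\mathcal L}^2+|x-f|_{D_j}^2$. For the third, the facts used for the first give

$$s_j(e_v-e_w)\le\left|\frac{e_v}{|e_v|_G}-\frac{e_w}{|e_w|_G}\right|_G\le\frac{2|e_v-e_w|_G}{|e_v|_G}.$$

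Here $|e_v-e_w|_G\le\kappa_{vw}^{-1/2}$, because $G^{-1}\succeq\kappa_{vw}(e_v-e_w)(e_v-e_w)'$. Now apply (4.2).

Let $O_l$ be the component of $u$ in the graph formed by the edges $e$ with $\kappa_e^{1/2}\ge2^l$. For an integer $q\ge0$, put $O^-=O_{j+q}\subseteq O^+=O_{j-q}$. Then

$$|O^-|\,e_u=1_{O^+}-1_{O^+\setminus O^-}+\sum_{v\in O^-}(e_u-e_v).$$

Apply the second bound of (4.5) to the first term, and the first bound to the second term. Apply the third bound along a simple path from $u$ to each $v$, using edges with $\kappa_e^{1/2}\ge2^{j+q}$. Write $\pi_{ej}=\min(2^j\kappa_e^{-1/2},\,2^{-j}\kappa_e^{1/2})$. Since $s_j(e_u)\le1$ and $\min(1,x-1)\le2\log x$ for $x\ge1$, we obtain

$$s_j(e_u)\le2\log\frac{|O_{j-q}|}{|O_{j+q}|}+2N\sum_e\pi_{ej}\,1\{\pi_{ej}\le2^{-q}\}.$$

Summed over $j$, the first term telescopes to at most $4q\log N$, and the second is at most $4N^32^{-q}$. The choice $q=\lceil3\log_2N\rceil$ proves the first half of (4.4). For the second half, take $q=0$ and use $\sum_j\pi_{ej}^{1/2}\le C$. In particular,

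$$\sum_j\omega_{ju}\le C\log^2n. \tag{4.6}$$

*Step 4: part (ii).* We have $J'T_je_u=2^{-j}QJ'G_jD_je_u$, so (4.3) gives $\mathrm{sd}(J'T_je_u)\le s_j(e_u)$. The corresponding $f\in\mathcal F$ therefore has $\mathrm{sd}(f)^2\le\min\{1,N^6s_j(e_u)\}$. By (4.4), $\sum_f\mathrm{sd}(f)^2\le Cn^8$. Since $\lambda^2\ge2$,

$$P(|f'\varepsilon|>\lambda)\le2e^{-\lambda^2/(2\,\mathrm{sd}(f)^2)}\le2\,\mathrm{sd}(f)^2e^{-\lambda^2/2}.$$

Summing over $f$ proves (ii).

*Step 5: part (iii).* Fix $j$ and put $\Psi_j(h)=T_j(Jh-z_j)$. The optimality conditions for (2.2) are

$$\Psi_j(h)_u\in t\,\omega_{ju}\,\partial|z_{ju}|, \tag{4.7}$$

where $\partial$ denotes the subdifferential. Take a second vector $h^*$ with minimizer $z_j^*$, and let $S$ be the support of $J(h-h^*)$. Put

$$x=(Jh-z_j)-(Jh^*-z_j^*),\qquad d=T_jx=\Psi_j(h)-\Psi_j(h^*).$$

Off $S$ we have $x_u=-(z_{ju}-z_{ju}^*)$, so (4.7) gives $x_ud_u\le0$.

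Set $\zeta_u=\mathrm{sign}(x_u)$ if $x_u\ne0$, and $\zeta_u=-\mathrm{sign}(d_u)$ otherwise. Then $\zeta_ud_u=-|d_u|$ off $S$. Because $T_j$ is a Laplacian,

$$\zeta'd=\sum_{\{u,v\}}|(T_j)_{uv}|(\zeta_u-\zeta_v)(x_u-x_v)\ge0.$$

Thus $\sum_{u\notin S}|d_u|\le\sum_{u\in S}|d_u|$, and (4.7) yields

$$\|\Psi_j(h)-\Psi_j(h^*)\|_1\le4t\sum_{u\in S}\omega_{ju}. \tag{4.8}$$

Taking $h=h^*$ shows that $T_jz_j$ does not depend on the choice of minimizer. If $|f'h|\le t$ for all checks $f$ at scale $j$, then $z_j=0$ satisfies (4.7). This holds at all but finitely many scales, since $|f'h|\le\mathrm{sd}(f)|h|_Q$ and $\sum_f\mathrm{sd}(f)^2<\infty$. If $\|h\|_K\le t$, it holds at every scale, so $W_t(h)=h$.

The resolvent identity gives

$$V_jT_j=J'(G_jD_j-G_{j-1}D_{j-1}).$$

As $j\to\infty$, $G_jD_j=I-G_j\mathcal L\to I$. As $j\to-\infty$, (4.3) and (4.5) give $|J'G_jD_jf|_Q\le2^j\|f\|_1\to0$. Hence $\sum_jV_jT_jJ=I$, and

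$$W_t(h)=\sum_jV_j\Psi_j(h).$$

The diagonal matrix $I-D_{j-1}D_j^{-1}$ has entries in $[0,1]$. So $|a'V_jf|\le2\|a\|_*\|f\|_1$, that is, $\|V_jf\|_B\le2\|f\|_1$. Now sum (4.8) over $j$, using (4.6) and $|S|=2|h-h^*|_0$. ∎

**Proof of Lemma 3.1 in Case AR.** Here

$$|h|_Q^2=\rho\sum_{i\ge2}(h_i-h_{i-1})^2+L^{-2}\sum_ih_i^2+\rho L^{-1}(h_1^2+h_n^2). \tag{4.9}$$

For (i), it suffices to show $\Delta(t1_I)\le Ct|I|^{1/2}$ for intervals with $|I|\le L$. Put $\phi_j(i)=(1-2^{-j}\mathrm{dist}(i,I))_+$ and choose $q$ with $|I|\le2^q<2|I|$. Then

$$1_I=\phi_q-\sum_{j=0}^{q-1}(\phi_{j+1}-\phi_j).$$

For $0\le j\le q$, the term with index $j$ has at most $C2^j$ nonzero entries. By (4.9), its squared $Q$-norm is at most $C2^{-j}$. So (4.1) gives $\Delta(t1_I)\le Ct\sum_{j\le q}2^{j/2}\le Ct|I|^{1/2}$.

Part (ii) follows from $\Omega_{ii}\le L$, $\mathrm{sd}(e_i-e_l)^2\le2|i-l|$ and a union bound.

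For (iii), no clipping occurs if $\|h\|_K\le t$. Now change one coordinate of $h$. The coefficient of its block $I$ changes by at most $2t\sqrt L/|I|$, and $|I|\ge L/3$. Each Haar coefficient whose interval $I$ contains that coordinate changes by at most $6t\sqrt{2/|I|}$. In both cases the vector multiplying the coefficient in (2.3) has $B$-norm at most $|I|^{1/2}$. At most $C\log n$ coefficients change. Changing the coordinates one at a time proves (iii). ∎

**Proof of Theorem 3.2.**

*Lower bound.* For $s\le2k$,

$$r(s,m)=\max\{c'b:\ Xb=u+g+w,\ |u|_Q\le1,\ \|g\|_B\le m,\ |w|_0\le s\}. \tag{4.10}$$

To see this, fix $S$ with $|S|\le s$. By (a2), the functional $Xb+w\mapsto c'b$ is well defined for $w$ supported on $S$. Its extensions to $\mathbb R^n$ are the vectors $a$ with $X'a=c$ and $a_S=0$. The norm with unit ball $\{u+g:|u|_Q\le1,\ \|g\|_B\le m\}$ has dual $\mathrm{sd}(a)+m\|a\|_*$. The Hahn–Banach theorem now gives (4.10).

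Take a maximizer for $s=2k-j$ and $m=j$, and let $t>0$ be a small universal constant. We can couple $\mathcal N(0,\Omega)$ with $\mathcal N(tu,\Omega)$ so that they agree with probability at least $1-t$. By Lemma 3.1(i) and Markov's inequality, a further shift by $tg$ can be realized with at most $j$ changed coordinates, with probability at least $1-Ct$. (If $j=0$, then $g=0$.) Adding $tw$ changes at most $2k-j$ more coordinates.

We obtain $Y\sim\mathcal N(0,\Omega)$ and $Y^*\sim\mathcal N(tXb,\Omega)$ with $P(|Y-Y^*|_0\le2k)\ge1/2$. On this event, let both adversaries report a common vector within $k$ changes of each. Otherwise let them make no change. Any estimator then errs by at least $tc'b/2$ with probability at least $1/4$, under either $\beta=0$ or $\beta=tb$.

*Upper bound.* We prove a deterministic statement:

$$\tau(\hat\beta)\le1\ \text{ and }\ \tau(\beta)\le1\quad\text{imply (3.2).} \tag{4.11}$$

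Put $b=\hat\beta-\beta$. The hypothesis gives $Xb=\eta+w$ with $\|\eta\|_\circ\le2$ and $|w|_0\le2k$. In particular $b/(2\lambda)\in\mathcal B$. By Cramer's rule and the maximality of the determinant, as in Auerbach's lemma, $b=\sum_i\alpha_ib_i$ with $|\alpha_i|\le2\lambda$. Put $h=\sum_i\alpha_ih_i\in H$. The vector

$$z=h-\eta=w-\sum_i\alpha_iw_i$$

satisfies $\|z\|_K\le2(p+1)\lambda$ and $|z|_0\le2(p+1)k$. By (3.1), $\|z\|_B\le m_0$, so $\|z\|_U\le1$.

It follows that $|a_l'h|\le|a_l'\eta|+1\le3$ for every $l$. Then (2.4) gives $\|h\|_U\le6$, so $\|\eta\|_U\le7$. If $X'a=c$ and $a$ vanishes on the support of $w$, then

$$|c'b|=|a'\eta|\le7\{\mu\,\mathrm{sd}(a)+m_0\|a\|_*\}.$$

Minimizing over $a$ proves (4.11).

By (2.4), $P(\max_l|a_l'\varepsilon|>1)\le2\cdot5^pe^{-\mu^2/2}\le\delta/2$. Together with Lemma 3.1(ii), this shows that $\tau(\hat\beta)\le\tau(\beta)\le\|\varepsilon\|_\circ\le1$ with probability at least $1-\delta$. This proves (3.2), and $\delta=1/8$ gives the upper bound on $R(k)$. ∎

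**Proof of Theorem 3.3.** Let $\eta_i=y-v-X\beta_i$ be the clean residual. We show by induction that $\|\eta_i\|_K\le t_i$. Note that $\|XAg\|_K\le\theta\|g\|_B$ for all $g$.

We have $\eta_0=(I-XA)\varepsilon-XAv$ and $v=y-X\beta_0-\eta_0$. By (3.1),

$$\|\eta_0\|_K\le\lambda+\theta\Gamma k\|v\|_K\le\lambda+\tfrac12\|y-X\beta_0\|_K+\tfrac12\|\eta_0\|_K,$$

so $\|\eta_0\|_K\le t_0$. If $\|\eta_i\|_K\le t_i$, Lemma 3.1(iii) gives

$$W_{t_i}(y-X\beta_i)=\eta_i+g_i,\qquad \|g_i\|_B\le\Gamma kt_i.$$

Therefore $\eta_{i+1}=(I-XA)\varepsilon-XAg_i$, whose $K$-norm is at most $\lambda+t_i/2=t_{i+1}$.

At the stopping index, $\tilde y=X\beta+\varepsilon+g_i$ with $\|g_i\|_B\le3\Gamma\lambda k$. This is the first claim. For the GLSE, $(I-XA)\Omega(I-XA)'\preceq\Omega$, so Lemma 3.1(ii) applies to $(I-XA)\varepsilon$. ∎

**Proof of Corollary 3.4.** In (i), with probability at least $7/8$, the error is at most $2\,\mathrm{sd}(a)+3\Gamma\lambda k\|a\|_*\le C\Lambda r(0,k)$. Theorem 3.2 with $j=2k$ gives $r(0,k)\le CR(k)$.

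In (ii), $A'X'f=a_{X'f}$, and Aitken's theorem gives $\mathrm{sd}(a_{X'f})\le\mathrm{sd}(f)\le1$. Thus $\theta\le\theta^*$, and Theorem 3.3 applies for large $n$. It gives $a_c'\tilde y-c'\beta=a_c'\varepsilon+o_p(\mathrm{sd}(a_c))$. ∎

The last two proofs use the elementary inequality

$$|1-\rho_1z|\le2|1-\rho z|\qquad\text{for }|z|=1,\ \ |\rho_1-\rho|\le1-\rho. \tag{4.12}$$

With $\rho_1=1$, it shows through spectral densities that the increments of $\varepsilon$ in Case AR have covariance matrix at most $4I$.

**Proof of Corollary 3.5.** Condition (a2) holds because any $3n/4$ rows contain both signs of the regressor $x$. It suffices to show $r(2k,k)\le C\psi$ and $r(0,k)\ge\psi/C$.

Put $q=\min(\ell,\lceil4k/\sqrt M\rceil)$. In each of the $M$ periods, take the $q$ nested pairs of indices closest to the central sign change. Since $Mq\ge4k$, at least $Mq/2$ pairs survive any deletion of $2k$ rows. Average the half-differences over the surviving pairs. The resulting weights are unbiased and satisfy $\|a\|_*\le C/(M\sqrt q)$. Their partial sums are bounded by $1/M$ and are nonzero at no more than $2Mq$ indices. Summation by parts gives $\mathrm{sd}(a)\le C\sqrt{q/M}$. Hence $r(2k,k)\le C\psi$.

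Conversely, let $1\le q\le\ell$. Write $x=u+g$, where $u$ replaces each jump of $x$ by a linear ramp over the next $q$ points. By (4.9), $|u|_Q\le C\sqrt{M/q}$. Each piece of $g$ is a combination of indicators of intervals of length at most $q$, with total absolute coefficient at most $2$. So $\|g\|_B\le CM\sqrt q$. Since $a'x=1$ for unbiased weights,

$$Cr(0,k)\ge\min\{\sqrt{q/M},\ k/(M\sqrt q)\}.$$

The decompositions $u=x$ and $g=x$ likewise give the lower bounds $M^{-1/2}$ and $k/(M\sqrt\ell)$. If $1\le k/\sqrt M\le\ell$, take $q=\lceil k/\sqrt M\rceil$ to obtain the middle term of $\psi$. Otherwise that term is at most a constant times one of the other two. ∎

**Proof of Theorem 3.6.** We first show that $2\sigma\le C_0\hat s\le C\sigma$ with probability at least $0.96$. The differences $\xi_i=\varepsilon_{2i}-\varepsilon_{2i-1}$ have variances at most $2\sigma^2$. Their covariance matrix is at least $\sigma^2I/2$, because that of $\varepsilon$ is at least $\sigma^2I/4$. Also $k\le n_1/4$ and $p\le n_1/8$.

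By Markov's inequality, with probability at least $0.98$, no more than $n_1/4$ of the $|\xi_i|$ exceed $C\sigma$. Taking $b=\beta$ then gives $\hat s\le C\sigma$.

Suppose that $\hat s<t\sigma$. Then, for some $S$ with $|S|\ge n_1/4$, the vector $\xi_S$ lies within $t\sigma|S|^{1/2}$ of a fixed subspace of dimension at most $p\le|S|/2$. For each $S$, the normal density bound on the orthogonal complement shows that this has probability at most $(Ct)^{|S|/2}$, when $t$ is small. The sum over $S$ is at most $2^{n_1}(Ct)^{n_1/8}\le0.02$ for a small universal $t$. It remains to take $C_0\ge2/t$.

Let $\Omega$ and $\Omega_i$ be the covariance matrices for $L$ and $L_i$ with unit innovation variance. Let $i_*$ be the least index with $L_{i_*}\ge L$. By (4.12), $\Omega\preceq4\Omega_i$ for $i\ge i_*$, so $\varepsilon/(2\sigma)$ is $\Omega_i$-subgaussian. The last paragraph of the proof of Theorem 3.2 and a union bound give $\tau_i(\beta)\le2\sigma$ for all $i\ge i_*$, with probability at least $0.95$.

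On the intersection of these events, the index chosen in Definition 2.5 is at most $i_*$. Thus both $\tau_{i_*}(\hat\beta)$ and $\tau_{i_*}(\beta)$ are at most $C\sigma$. Statement (4.11), after rescaling, gives the asserted bound with $r$ computed at $L_{i_*}$.

Finally, $L_{i_*}\le2L$, so (4.12) also gives $\Omega_{i_*}\preceq4\Omega$. An interval of length at most $2L$ splits into at most three intervals of length at most $L$. Hence both terms of (1.2) at $L_{i_*}$ are at most a constant times their values at $L$. ∎
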